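# The right invariant prior for Wishart distributions: dominance under many divergences and at all sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oda and Komaki proved that the right invariant prior minimizes the Kullback–Leibler prediction risk in a family of enriched standard conjugate priors for Wishart distributions, so that it dominates the Jeffreys and reference priors. We strengthen this dominance in two directions. First, the same predictive distribution dominates the Jeffreys predictive distribution simultaneously under an infinite-dimensional cone of $f$-divergences and under all $\alpha$-divergences, whenever the Jeffreys risk is finite. The result holds for every rank, partition and sample size. The same argument improves every affine equivariant predictive distribution and the reference predictive distribution. Second, for two blocks and the Kullback–Leibler loss, we determine all priors in the family that dominate the Jeffreys prior, or the reference prior, at every sample size. This proves a conjecture of Oda and Komaki, with a necessary correction on the boundary. The analogous statement fails for every partition with three or more blocks.

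**Keywords:** Association, Convex order, $f$-divergence, Objective Bayes, Predictive distribution, Wishart distribution

**2020 MSC:** Primary 62C10, Secondary 62H12

## 1. Introduction

Predicting a future sample variance-covariance matrix is a basic problem in which the Jeffreys prior can be improved. Under the Kullback–Leibler loss, the best equivariant predictive distribution in a group model is based on the right invariant prior (see [13, 16]). For the normal covariance model, other invariant predictive distributions, including the Jeffreys one, are strongly inconsistent (see [6, 7]).

Oda and Komaki [18] studied a subfamily $\{\pi_t\}$ of the enriched standard conjugate priors of [4]. Their main result, Theorem 2 in [18], states that the Kullback–Leibler risk is convex in $t$ and is smallest at the right invariant prior $\pi_R$. Hence its Bayesian predictive distribution $\delta_R$ dominates $\delta_J$ and $\delta_C$, which are based on the Jeffreys and reference priors. Further minimax priors under the same loss are known for rank two (see [14, 20]) and for independent gamma models (see [15]).

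The optimality argument depends on the loss. Under an $\alpha$-divergence, the Bayes rule is a normalized power mean of the model densities and changes with $\alpha$ (see [5], and [17] for dominance results for such rules in the normal location model). Invariance theory then gives no comparison between $\delta_R$ and $\delta_J$. In this study, we show that $\delta_R$ nevertheless dominates $\delta_J$ under every $\alpha$-divergence for which $\delta_J$ has finite risk. The same holds on a cone of $f$-divergences that contains the Hellinger, Jensen–Shannon and reverse Kullback–Leibler divergences (see Theorem 2). These results come from an averaging operation that does not depend on the loss and that also improves $\delta_C$ (see Theorem 1). The proof applies the FKG inequality to eigenvalues, as was done for testing problems in [19]. Here it is applied to the eigenvalues of nested submatrices and combined with a convex ordering of likelihood ratios.

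We also ask which priors besides $\pi_R$ dominate at every sample size. For two blocks, Section 7 of [18] conjectures that dominance over the Jeffreys prior is decided by the limits of the smallest and the largest sample size. We prove this up to boundary points, which we determine, and we obtain the corresponding result for the reference prior (see Theorem 3). The restriction to two blocks cannot be removed (see Theorem 4).

Section 2 fixes the model and the losses. Section 3 describes the eigenvalue array on which the proofs rest, and Section 4 proves the simultaneous dominance. Section 5 treats dominance at all sample sizes. Section 6 discusses the limits of the results. The computations are collected in the appendices.

## 2. Predictive distributions and divergences

We consider real ($d=1$) or complex ($d=2$) Wishart distributions of rank $r\ge2$. In the real case, "unitary" means orthogonal. Put $\theta:=d/2$ and $\mu_*:=(r-1)\theta$. Throughout,
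$$\mu>\mu_*,\qquad \nu\in\{\theta,2\theta,\dots,\mu_*\}\cup(\mu_*,\infty),\qquad \tau:=\mu+\nu .$$
Let $\mathcal R_\nu$ be the Riesz measure on the positive semidefinite matrices, whose Laplace transform is $|\xi|^{-\nu}$ (see Chapter VII in [9]). The Wishart distribution $W_r(\nu,\xi)$ has the density $p^\nu(y\mid\xi)=|\xi|^\nu e^{-\operatorname{tr}\xi y}$ with respect to $\mathcal R_\nu$. We observe $X\sim W_r(\mu,\xi)$ and predict an independent $Y\sim W_r(\nu,\xi)$ by a positive probability density $\delta(y\mid x)$ with respect to $\mathcal R_\nu$. The value $\nu=\theta$ corresponds to one future observation. The singular values $\nu\le\mu_*$ are not treated in [18].

Fix a partition $\mathbf k=(k_1,\dots,k_h)$ of $r$ with $h\ge2$, and set $r_i:=k_1+\dots+k_i$ and $r_0:=0$. We identify $u=(u^{(1)},\dots,u^{(h)})$ with the vector $(u_1,\dots,u_r)$ given by $u_j=u^{(i)}$ for $r_{i-1}<j\le r_i$. Let $x_{[j]}$ be the leading $j\times j$ submatrix of $x$, and define
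$$D_j(x):=\frac{|x_{[j]}|}{|x_{[j-1]}|},\qquad
\Delta_u(x):=\prod_{j=1}^rD_j(x)^{u_j}=|x|^{u^{(h)}}\prod_{i<h}|x_{[r_i]}|^{-(u^{(i+1)}-u^{(i)})}. \tag{1}$$

The priors of [18] are $\pi_t(\xi)\,d\xi=\Delta_{-t}(\xi^{-1})\,d\xi$ for $t\in\mathbb R^h$. The right invariant prior has $t_R^{(i)}=-(r_i+r_{i-1}-1)\theta-1$. We use the coordinate $u:=t-t_R$, in which the Jeffreys and reference priors are
$$u_J^{(i)}=(r_i+r_{i-1}-r)\theta,\qquad u_C^{(i)}=r_{i-1}\theta .$$
An important role is played by the Poisson kernel
$$P(x)=P_{\mathbf k}(x):=\Delta_{u_J}(x)=|x|^{r_{h-1}\theta}\prod_{i<h}|x_{[r_i]}|^{-\omega_i},\qquad \omega_i:=(k_i+k_{i+1})\theta . \tag{2}$$

Write $x+y=TT^*$, where $T$ is lower triangular with positive diagonal, and put $b:=T^{-1}xT^{-*}$. Then $0<b\le I$ and $\Delta_u(b)=\Delta_u(x)/\Delta_u(x+y)$. Set $\mu_j:=\mu-(j-1)\theta$ and $\gamma(\mu,u):=\prod_j\Gamma(\mu_j+u_j)$. By Gindikin's gamma integral (see Chapter VII in [9] or Lemma 1 in [18]), the posterior is proper if and only if $\mu_j+u_j>0$ for all $j$. In that case the Bayesian predictive density is
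$$\delta_t(y\mid x)=\frac{\gamma(\tau,u)}{\gamma(\mu,u)}\,\frac{|b|^\mu\,\Delta_u(b)}{P(b)\,|x+y|^{\nu}} . \tag{3}$$
The products $\gamma(\mu,u_J)$ and $\gamma(\mu,0)$ have the same factors in different orders. Hence
$$\delta_J=P(b)\,\delta_R . \tag{4}$$

For a convex function $f$ on $(0,\infty)$ with $f(1)=f'(1)=0$, the risk is
$$R_f(\xi,\delta):=E\left[f\left(\frac{\delta(Y\mid X)}{p^\nu(Y\mid\xi)}\right)\right]\in[0,\infty].$$
We denote by $\mathcal F$ the cone of all such nonzero $f\in C^2(0,\infty)$ for which
$$w^2f''(w)\ \text{ is nondecreasing.}$$
The $\alpha$-divergence is generated by $f_\alpha$ with $w^2f_\alpha''(w)=w^\alpha$. For $\alpha\ne0,1$,
$$f_\alpha(w)=\frac{w^\alpha-1-\alpha(w-1)}{\alpha(\alpha-1)} .$$
The values $\alpha=0,\tfrac12,1$ give the Kullback–Leibler, squared Hellinger and reverse Kullback–Leibler divergences. We have $f_\alpha\in\mathcal F$ for $\alpha\ge0$. The Jensen–Shannon divergence has $w^2f''(w)\propto w/(1+w)$ and also belongs to $\mathcal F$.

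Every predictive density below is $|x+y|^{-\nu}$ times a function of $b$. It is therefore equivariant under $(x,y)\mapsto(SxS^*,SyS^*)$ for lower triangular $S$ with positive diagonal, and its risk is constant. We compute all risks at $\xi=I$.

## 3. The eigenvalue array of the beta matrix

This section establishes three properties of the likelihood ratio of $\delta_R$ and the eigenvalues of $b$.

Let $B$ be the value of $b$ at $(X,Y)$. It is independent of $Z:=X+Y=TT^*$, and its law is invariant under unitary conjugation (see [3] and Appendix A). By (3),
$$\Lambda:=\frac{\delta_R(Y\mid X)}{p^\nu(Y\mid I)}
=\frac{\Gamma_r(\tau)}{\Gamma_r(\mu)}\frac{|B|^\mu}{P(B)}\,|Z|^{-\nu}\exp\operatorname{tr}\{T(I-B)T^*\}, \tag{5}$$
where $\Gamma_r$ is the multivariate gamma function.

Let $\lambda_{i1}\ge\dots\ge\lambda_{ir_i}$ be the eigenvalues of $B_{[r_i]}$. We call $\lambda=(\lambda_{ij})$ the *array* of $B$. Its last row, the spectrum of $B$, is denoted by $a\in(0,1]^r$. Let $\mathcal A(a)$ be the set of arrays of all matrices with spectrum $a$, ordered coordinatewise. By Cauchy's interlacing theorem and its converse (see Section 4.3 in [11]), $\mathcal A(a)$ is a coordinate projection of the polytope defined by the interlacing inequalities. In particular, it is compact and convex.

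**Proposition 1.** *For each array $\lambda\in\mathcal A(a)$, there is a positive random variable $\Lambda_\lambda$ such that, for all $\alpha\le1$,*
$$M_\alpha(\lambda):=E[\Lambda_\lambda^\alpha]=c_\alpha(a)\,P(C_\alpha)\,P(b)^{-\alpha}. \tag{6}$$
*Here $b$ is any matrix with array $\lambda$, $C_\alpha:=(1-\alpha)I+\alpha b$, and*
$$c_\alpha(a):=\left(\frac{\Gamma_r(\tau)}{\Gamma_r(\mu)}\right)^{\alpha}\frac{\Gamma_r(\tau-\alpha\nu)}{\Gamma_r(\tau)}\,|b|^{\alpha\mu}\,|C_\alpha|^{-\tau+\alpha\nu}.$$
*The law of $\Lambda_\lambda$ is weakly continuous in $\lambda$ and is a version of the conditional law of $\Lambda$ given $\lambda$. Moreover, $E[\Lambda_\lambda]=1$.*

**Proof:** See Appendix A. ∎

The next proposition says that $\Lambda_\lambda$ decreases in the convex order when the array increases and the spectrum stays fixed.

**Proposition 2.** *For every $c>0$, the function $H_c(\lambda):=E[(\Lambda_\lambda-c)_+]$ is continuous and nonincreasing on $\mathcal A(a)$.*

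**Proof:** Continuity follows from $H_c(\lambda)=1-E[\min(\Lambda_\lambda,c)]$.

Let $\lambda\le\tilde\lambda$ in $\mathcal A(a)$, and put $\lambda(s):=(1-s)\lambda+s\tilde\lambda\in\mathcal A(a)$. By (2) and (6), $M_\alpha(\lambda)$ is a function of $(\alpha,a)$ times
$$\prod_{i<h}\prod_j\left(\frac{\lambda_{ij}^\alpha}{1-\alpha+\alpha\lambda_{ij}}\right)^{\omega_i}.$$
Thus, for $0<\alpha<1$,
$$\frac{1}{\alpha(1-\alpha)}\frac{d}{ds}M_\alpha(\lambda(s))
=\sum_{i<h}\sum_j\omega_i(\tilde\lambda_{ij}-\lambda_{ij})\frac{1-\lambda_{ij}(s)}{\lambda_{ij}(s)}\cdot\frac{M_\alpha(\lambda(s))}{1-\alpha(1-\lambda_{ij}(s))}.$$
The last fraction is the moment generating function of $\log\Lambda_{\lambda(s)}+(1-\lambda_{ij}(s))\varepsilon$, where $\varepsilon$ is an independent standard exponential variable. Its coefficient is nonnegative and does not involve $\alpha$. Integration over $s$ gives a finite nonnegative measure $\Pi$ on $\mathbb R$ such that
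$$\frac{M_\alpha(\tilde\lambda)}{\alpha(1-\alpha)}=\frac{M_\alpha(\lambda)}{\alpha(1-\alpha)}+\int e^{\alpha l}\,\Pi(dl),\qquad0<\alpha<1 .$$
On the other hand, Tonelli's theorem gives
$$\frac{M_\alpha(\lambda)}{\alpha(1-\alpha)}=\int_{\mathbb R} e^{\alpha l}\,E[\min(\Lambda_\lambda e^{-l},1)]\,dl .$$
A nonnegative measure is determined by its two-sided Laplace transform on an open interval where that transform is finite. Therefore,
$$E[\min(\Lambda_{\tilde\lambda}e^{-l},1)]\,dl=E[\min(\Lambda_\lambda e^{-l},1)]\,dl+\Pi(dl).$$
Both densities are continuous in $l$. Hence $E[\min(\Lambda_{\tilde\lambda},c)]\ge E[\min(\Lambda_\lambda,c)]$ for all $c>0$. ∎

The third property is positive dependence within the array.

**Proposition 3.** *If $F$ and $G$ are continuous and nonincreasing on $\mathcal A(a)$, then*
$$E[F(\lambda)G(\lambda)\mid a]\ge E[F(\lambda)\mid a]\,E[G(\lambda)\mid a].$$

**Proof:** See Appendix B. ∎

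We also use the classical mean value property of the Poisson kernel,
$$\int P(UxU^*)\,dU=1\qquad(x>0), \tag{7}$$
where $dU$ is the Haar probability measure of the unitary group (see Lemma 1 in Appendix A).

## 4. Simultaneous dominance under $f$-divergences

In this section, we improve a predictive distribution by averaging its ratio to $\delta_R$ over the eigenvectors of $b$.

We call a predictive density $\delta$ *monotone* if $\delta=g(\lambda)\,\delta_R$, where $g$ is positive, and is continuous and nonincreasing on each $\mathcal A(a)$. Regarding $g$ as a function of $b$, we define
$$\bar g(a):=\int g(UbU^*)\,dU=E[g(\lambda)\mid a],\qquad \delta^\sharp:=\bar g(a)\,\delta_R .$$
The conditional law of $\Lambda$ depends on $\lambda$. For a general $f$, Jensen's inequality therefore does not compare $\delta^\sharp$ with $\delta$.

**Theorem 1.** *If $\delta$ is monotone, then $\delta^\sharp$ is a predictive density, and*
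$$R_f(\xi,\delta^\sharp)\le R_f(\xi,\delta)\qquad\text{for all }f\in\mathcal F\text{ and all }\xi .$$
*The inequality is strict if the right side is finite and $\Pr(g\ne\bar g)>0$.*

**Proof:** By equivariance, the total mass of $\delta^\sharp(\cdot\mid x)$ does not depend on $x$. Since $E[\Lambda\mid\lambda]=1$, we have
$$E[\Lambda g\mid a]=\bar g=E[\Lambda\bar g\mid a]. \tag{8}$$
The total mass is therefore $E[\Lambda\bar g]=E[\Lambda g]=1$.

Next, we reduce to the extreme rays of the cone. Put
$$\varphi_0(w):=-\log w,\qquad\varphi_c(w):=\left(\frac wc-1-\log\frac wc\right)1\{w>c\}\quad(c>0).$$
Then $w^2\varphi_c''(w)=1\{w>c\}$ for $w\neq c$. For $f\in\mathcal F$, there is a nonzero measure $\rho$ on $[0,\infty)$ with $w^2f''(w)=\rho([0,w))$. It follows that $f=\int\tilde\varphi_c\,\rho(dc)$, where
$$\tilde\varphi_c(w):=\varphi_c(w)-\varphi_c(1)-\varphi_c'(1)(w-1)\ge0 .$$
Given $a$, the function $g$ lies between two positive constants, and both $\Lambda$ and $\Lambda^{-1}$ are integrable by (6). Hence
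$$d_c(a):=E[\varphi_c(\Lambda g)-\varphi_c(\Lambda\bar g)\mid a]$$
is finite. By (8), it does not change when $\varphi_c$ is replaced by $\tilde\varphi_c$.

We claim that $d_c(a)\ge0$, with strict inequality if $\Pr(g\neq\bar g\mid a)>0$. For $c=0$, this is Jensen's inequality, because $d_0(a)=\log\bar g-E[\log g\mid a]$. For $c>0$, convexity and the identity $w\varphi_c'(w)=(w/c-1)_+$ give
$$\varphi_c(\Lambda g)-\varphi_c(\Lambda\bar g)\ge\frac1c\,(\Lambda-c/\bar g)_+\,(g-\bar g). \tag{9}$$
We condition first on $\lambda$ and then apply Propositions 2 and 3:
$$d_c(a)\ge\frac1c\,E\big[H_{c/\bar g}(\lambda)\,(g(\lambda)-\bar g)\bigm| a\big]\ge0 .$$
Inequality (9) is strict when $\Lambda\bar g>c$ and $g\ne\bar g$. By (5), $\Lambda$ is at least $|Z|^{-\nu}$ times a positive function of $B$. Thus $\Pr(\Lambda\bar g>c\mid B)>0$, and the claim follows.

Finally, Tonelli's theorem gives
$$R_f(\xi,\delta)=R_f(\xi,\delta^\sharp)+\int E[d_c(a)]\,\rho(dc),$$
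which proves both assertions. ∎

By (1) and (3), $\delta_t$ is monotone whenever $u^{(1)}\le\dots\le u^{(h)}$. If these numbers are not all equal, then $\Pr(g\ne\bar g)>0$. Indeed, $Y$ is almost surely not a multiple of $X$, so $B$ is not scalar. The continuous function $\Delta_u$ then takes different values at the two diagonal matrices that list $a$ in increasing and in decreasing order.

This applies to $u=u_C$. Hence the reference predictive distribution is improved, for all $f\in\mathcal F$ at once, by
$$\delta_C^\sharp(y\mid x)=\frac{\gamma(\tau,u_C)}{\gamma(\mu,u_C)}\,\frac{|b|^\mu}{P(b)\,|x+y|^\nu}\int\Delta_{u_C}(UbU^*)\,dU . \tag{10}$$

For the Jeffreys prior, the averaging returns $\delta_R$ itself, and negative values of $\alpha$ can be included. We call $\delta$ *affine equivariant* if $\delta(SyS^*\mid SxS^*)=|SS^*|^{-\nu}\delta(y\mid x)$ for every invertible $S$. Examples are $\delta_J$ and the plug-in densities $p^\nu(y\mid cx^{-1})$ with $c>0$.

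**Theorem 2.**

(i) *Let $\delta$ be affine equivariant. Then $\delta^\sharp=\delta\,\delta_R/\delta_J$. If $f\in\mathcal F$, or if $f=f_\alpha$ with $\alpha>-1$, then $R_f(\xi,\delta^\sharp)\le R_f(\xi,\delta)$ for all $\xi$.*

(ii) *If $f\in\mathcal F$, or if $f=f_\alpha$ with any $\alpha\in\mathbb R$, then*
$$R_f(\xi,\delta_R)\le R_f(\xi,\delta_J)\qquad\text{for all }\xi .$$

*Both inequalities are strict whenever their right sides are finite.*

**Proof:** The ratio $\delta/\delta_J$ is invariant under all invertible $S$, so it is a function $\eta(a)$ of the spectrum. By (2), (4) and (7), $\delta$ is monotone with $g=\eta(a)P(b)$ and $\bar g=\eta(a)$. As shown above, $\Pr(g\neq\bar g)>0$. Theorem 1 settles the case $f\in\mathcal F$.

Let $\alpha<0$. The risk is then an increasing affine function of $E[(\delta/p^\nu)^\alpha]$. By (6) and (7),
$$E[(\Lambda g)^\alpha\mid a]=\eta^\alpha c_\alpha(a),\qquad
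E[(\Lambda\bar g)^\alpha\mid a]=\eta^\alpha c_\alpha(a)\,E[P(C_\alpha)P(B)^{|\alpha|}\mid a]. \tag{11}$$
On $\mathcal A(a)$, the function $P(B)^{|\alpha|}$ is nonincreasing. The function $P(C_\alpha)$ is nondecreasing, because $1-\alpha+\alpha\lambda_{ij}$ decreases in $\lambda_{ij}$. For $-1<\alpha<0$, Proposition 3, equation (7) and the strict Jensen inequality give, almost surely,
$$E[P(C_\alpha)P(B)^{|\alpha|}\mid a]\le E[P(B)^{|\alpha|}\mid a]<1 .$$
This proves (i).

It remains to prove (ii) for $\alpha\le-1$. For $\alpha<0$ we have $1\le|C_\alpha|\le(1-\alpha)^r$. By (11), the Jeffreys risk is finite if and only if $E|B|^{\alpha\mu}<\infty$. Now $|X|=|B||Z|$ with independent factors. The moment $E|X|^{-s}$ is finite exactly for $s<\mu-\mu_*$, while $E|Z|^{-(\mu-\mu_*)}$ is finite. Since $|B|\le1$, the Jeffreys risk is finite exactly when $\alpha>\mu_*/\mu-1$. In particular, it is infinite for $\alpha\le-1$. ∎

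The inequality in (ii) is thus strict for $\mu_*/\mu-1<\alpha<1$ and for every bounded divergence in $\mathcal F$. For $\alpha>1$ it carries no information, because the polynomial tails of $\delta_J$ make its risk infinite.

Part (i) also applies to each standard conjugate prior $|\xi|^\kappa\pi_J(\xi)$ with a proper posterior. By (3), the improved density is the Bayesian predictive density of the enriched prior $|\xi|^\kappa\pi_R(\xi)$.

In the complex case, the method also compares different partitions.

**Proposition 4.** *Let $d=2$ and $\nu>\mu_*$, and let $\mathbf k'$ be a strict refinement of $\mathbf k$. Then $R_f(\xi,\delta_R^{\mathbf k'})\le R_f(\xi,\delta_R^{\mathbf k})$ for all $f\in\mathcal F$. The inequality is strict if the right side is finite.*

**Proof:** See Appendix B. ∎

## 5. Dominance at all sample sizes

We now return to the Kullback–Leibler loss and write $R(t)$ for the risk of $\delta_t$. The density $\delta_t$ is defined for every $\mu>\mu_*$ if and only if
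$$u^{(i)}\ge-(r-r_i)\theta\qquad(1\le i\le h). \tag{12}$$
We first rewrite the exact risk of [18] as a Laplace transform in $\mu$. Put
$$\chi(x):=e^{-x}-1+x,\qquad G_u(s):=\sum_{j=1}^re^{(j-1)\theta s}\chi(u_js).$$

**Proposition 5.** *Whenever $\delta_t$ is defined,*
$$R(t)-R(t_R)=\int_0^\infty e^{-\mu s}\,\frac{1-e^{-\nu s}}{s(1-e^{-s})}\,G_u(s)\,ds . \tag{13}$$
*Under (12),*
$$\lim_{\mu\downarrow\mu_*}(\mu-\mu_*)\{R(t)-R(t_R)\}=u^{(h)},\qquad
\lim_{\mu\to\infty}\mu^2\{R(t)-R(t_R)\}=\frac\nu2\sum_{i=1}^hk_i(u^{(i)})^2 . \tag{14}$$

**Proof:** Let $\psi$ be the digamma function, and set $\beta(x,z):=\log\Gamma(x+z)-\log\Gamma(x)-z\psi(x)$. The Bartlett decomposition gives $E\log D_j(B)=\psi(\mu_j)-\psi(\mu_j+\nu)$. By (3),
$$R(t)-R(t_R)=\sum_{j=1}^r\{\beta(\mu_j,u_j)-\beta(\mu_j+\nu,u_j)\}. \tag{15}$$
Integrating $\psi'(x+z)=\int_0^\infty se^{-(x+z)s}(1-e^{-s})^{-1}ds$ twice in $z$, we obtain
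$$\beta(x,z)=\int_0^\infty e^{-xs}\frac{\chi(zs)}{s(1-e^{-s})}\,ds .$$
This proves (13).

As $\mu_r=\mu-\mu_*\downarrow0$, the term $-u_r\psi(\mu_r)$ in (15) is $u_r/\mu_r+O(1)$. By (12), all other terms are $O(|\log\mu_r|)$. This gives the first limit. The second follows from Watson's lemma, since $G_u(s)=\frac{s^2}2\sum_ju_j^2+O(s^3)$. ∎

Theorem 2 in [18] corresponds to the facts that $\chi$ is convex and has its minimum at zero. The next theorem gives all dominating priors for two blocks. Its baseline ranges over a rectangle, three of whose corners are the Jeffreys, reference and right invariant priors.

**Theorem 3.** *Let $\mathbf k=(k,l)$. Let $t'=t_R+v$ with $v\in[-l\theta,0]\times[0,k\theta]$, and let $t=t_R+u\ne t'$. The following are equivalent.*

(a) *For some $\nu$ and all $\mu>\mu_*$, $\delta_t$ is defined and $R(t)\le R(t')$.*

(b) *For all $\nu$ and all $\mu>\mu_*$, $\delta_t$ is defined and $R(t)<R(t')$.*

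(c) *We have $u^{(1)}\ge-l\theta$, $\ 0\le u^{(2)}\le v^{(2)}$, and*
$$k(u^{(1)})^2+l(u^{(2)})^2\le k(v^{(1)})^2+l(v^{(2)})^2 .$$

**Proof:** Clearly (b) implies (a), and (a) implies (c) by (12) and (14). Assume (c). By (13), it suffices to prove $G_v(s)>G_u(s)$ for each $s>0$. We have
$$G_v(s)-G_u(s)=W_1\{\chi(v^{(1)}s)-\chi(u^{(1)}s)\}+W_2\{\chi(v^{(2)}s)-\chi(u^{(2)}s)\}, \tag{16}$$
where
$$W_1:=\frac{e^{k\theta s}-1}{e^{\theta s}-1},\qquad W_2:=e^{k\theta s}\,\frac{e^{l\theta s}-1}{e^{\theta s}-1}.$$
The function $q(x):=(1-e^{-x})/x$, with $q(0):=1$, is positive and strictly decreasing. For $z\ge0$,
$$\chi(\pm zs)=s^2\int_0^zx\,q(\pm xs)\,dx .$$
Thus $\chi(\pm zs)$ is strictly increasing in $z$, and $\chi(zs)<\chi(-zs)$ for $z>0$.

Suppose first that $|u^{(1)}|\le|v^{(1)}|$. Since $v^{(1)}\le0$, both differences in (16) are nonnegative. At least one is positive, because $u\ne v$.

Suppose next that $|u^{(1)}|>|v^{(1)}|$. Then (c) forces $u^{(2)}<v^{(2)}\le k\theta$, so
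$$\chi(v^{(2)}s)-\chi(u^{(2)}s)>\frac{s^2}2\,q(k\theta s)\{(v^{(2)})^2-(u^{(2)})^2\}.$$
Let $\pm$ be the sign of $u^{(1)}$. Using $v^{(1)}\le0$ and $u^{(1)}\ge-l\theta$, we obtain
$$\chi(u^{(1)}s)-\chi(v^{(1)}s)\le s^2\int_{|v^{(1)}|}^{|u^{(1)}|}x\,q(\pm xs)\,dx\le\frac{s^2}2\,q(-l\theta s)\{(u^{(1)})^2-(v^{(1)})^2\}.$$
The weights of these two bounds match exactly:
$$\frac{W_1\,q(-l\theta s)}k=\frac{W_2\,q(k\theta s)}l=\frac{(e^{k\theta s}-1)(e^{l\theta s}-1)}{kl\theta s\,(e^{\theta s}-1)}=:W .$$
Consequently,
$$G_v(s)-G_u(s)>\frac{s^2W}2\{k(v^{(1)})^2+l(v^{(2)})^2-k(u^{(1)})^2-l(u^{(2)})^2\}\ge0 .\qquad∎$$

For the reference prior, $v=(0,k\theta)$. The priors that dominate it at every sample size are exactly those $u\neq v$ with
$$u^{(1)}\ge-l\theta,\qquad u^{(2)}\ge0,\qquad k(u^{(1)})^2+l(u^{(2)})^2\le lk^2\theta^2 .$$

For the Jeffreys prior, $v=(-l\theta,k\theta)$. Let $V^\nu$ be the set of $t$ with $R(t)<R(t_J)$ for all $\mu>\mu_*$. The conjecture in Section 7 of [18] is that $V^\nu$ equals the open set
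$$\{t:\ u^{(1)}>-l\theta,\ \ 0<u^{(2)}<k\theta,\ \ k(u^{(1)})^2+l(u^{(2)})^2<rkl\theta^2\}.$$
By Theorem 3, $V^\nu$ does not depend on $\nu$ and is the closure of this set with the point $t_J$ removed. The conjectured set is therefore exactly the interior of $V^\nu$. A correction on the boundary is unavoidable, since $t_R$ and $t_C$ lie there.

With more blocks, the two limits in (14) no longer decide dominance.

**Theorem 4.** *Let $h\ge3$. For every partition and every $\nu$, there is a nonempty open set of $t$ satisfying (12) with the following property. We have $R(t)<R(t_J)$ for all $\mu$ sufficiently close to $\mu_*$ and for all sufficiently large $\mu$, but $R(t)>R(t_J)$ for some $\mu$.*

**Proof:** Put $v:=u_J$. Let $Q$ be the convex set of $u$ that satisfy (12), $u^{(h)}\le v^{(h)}$, and $\sum_ik_i(u^{(i)})^2\le\sum_ik_i(v^{(i)})^2$. Its interior contains $(0,\dots,0,\epsilon)$ for small $\epsilon>0$, and so is dense in $Q$. By (14), every interior point improves on $t_J$ for $\mu$ near $\mu_*$ and for large $\mu$. The risk is continuous in $t$. It therefore suffices to find one $u\in Q$ and one $\mu$ with $R(t)>R(t_J)$.

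Let $l:=r-k_1-k_2\ge1$. Then $v^{(1)}=-(k_2+l)\theta$ and $v^{(2)}=(k_1-l)\theta$. We take $u^{(2)}:=-l\theta$ and $u^{(i)}:=v^{(i)}$ for $i\ge3$.

If $k_1\ge2l$, we take $u^{(1)}:=v^{(1)}$. Then $u\in Q$. By (15), only the second block contributes to $R(t)-R(t_J)$. As $\mu\downarrow\mu_*$, the term $\log\Gamma(\mu_{r_2}+u^{(2)})=\log\Gamma(\mu-\mu_*)$ tends to $+\infty$, and the other terms stay bounded.

If $k_1<2l$, we take $u^{(1)}:=-\theta(k_2^2+l^2+k_1k_2)^{1/2}$, which exceeds $v^{(1)}$. Then $\sum_ik_i(u^{(i)})^2=\sum_ik_i(v^{(i)})^2$, and $u\in Q$. The mean of $(j-1)\theta$ over the $i$-th block is $(\mu_*+v^{(i)})/2$. A Taylor expansion therefore gives
$$G_u(s)-G_v(s)=-\frac{s^3}6\sum_{i=1}^2k_i\,(u^{(i)}-v^{(i)})^2\left(u^{(i)}+\frac{v^{(i)}}2\right)+O(s^4).$$
Both $u^{(1)}+v^{(1)}/2$ and $u^{(2)}+v^{(2)}/2=(k_1-3l)\theta/2$ are negative, so the coefficient of $s^3$ is positive. By (13) and Watson's lemma, $R(t)>R(t_J)$ for large $\mu$. ∎

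## 6. Limits of simultaneous dominance

The improvement of $\delta_J$ in Theorem 2 comes from a prior in the family $\{\pi_t\}$. For $\delta_C$, we used the averaged density (10) instead. The next proposition shows that, in general, no fixed prior in the family can take its place.

**Proposition 6.** *Let $r=2$ and fix $\nu$. Suppose that, for all $\mu>\mu_*$, the risk of $\delta_t$ is at most that of $\delta_C$ under both the Kullback–Leibler and the reverse Kullback–Leibler divergence. Then $t=t_C$.*

**Proof:** The reverse risk is the expectation of $\log(\delta_t/p^\nu)$ when $X=SS^*\sim W_2(\mu,I)$ and $Y=SY_0S^*$. Here $S$ is the Cholesky factor of $X$, and $Y_0\sim\delta_t(\cdot\mid I)$ is independent of $X$. By (3), this logarithm is $\operatorname{tr}Y$ plus an affine combination of the variables $\log D_j(X)$ and $\log D_j(I+Y_0)$.

Under the posterior at $x=I$, write $\xi=L^*L$ with $L$ lower triangular. The entries of $L$ are independent, $L_{21}$ is normal, and $L_{jj}^2$ is gamma with shape $\mu_j+u_j$. Moreover,
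$$E[\operatorname{tr}Y_0\mid\xi]=\nu\left(L_{11}^{-2}+L_{22}^{-2}+|L_{21}|^2L_{11}^{-2}L_{22}^{-2}\right).$$
This variable has a finite moment of some positive order, so the logarithmic terms are integrable. Since $E[S^*S]$ is positive definite, the reverse risk is finite if and only if $E\operatorname{tr}Y_0<\infty$. This means that $\mu+u_1>1$ and $\mu-\theta+u_2>1$.

For $u_C=(0,\theta)$, the condition is $\mu>1$. Since $\mu_*=\theta\le1$, we may let $\mu\downarrow1$, which gives $u_1\ge0$ and $u_2\ge\theta$. By (13), we then have $R(t)>R(t_C)$ unless $u=u_C$. ∎

Two questions are left open. We do not know whether Theorem 2(ii) holds for every convex $f$, and in particular for the total variation distance. We also do not know whether Proposition 4 holds for $d=1$.

## Appendices

### A. Integrals over triangular and unitary groups

We first verify the properties of $B$ stated in Section 3. Its law does not depend on $\xi$, and $Z$ is complete and sufficient. By Basu's theorem, $B$ and $Z$ are independent.

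Let $\xi=I$, let $U$ be unitary, and let $T(z)$ denote the Cholesky factor of $z$. The pair $(UXU^*,UYU^*)$ has the same law as $(X,Y)$. Its beta matrix is $V(Z)BV(Z)^*$, where $V(z):=T(UzU^*)^{-1}UT(z)$. By independence, $V(z)BV(z)^*$ has the law of $B$ for almost every $z$, and by continuity for every $z$. At $z=I$ we have $V(z)=U$, which proves the invariance.

Let $K_{\mathbf k}$ be the group of block diagonal unitary matrices for the partition $\mathbf k$. For the trivial partition $(r)$, we put $P_{(r)}:=1$.

**Lemma 1.** *If $\mathbf k'$ refines $\mathbf k$, then $\int_{K_{\mathbf k}}P_{\mathbf k'}(UxU^*)\,dU=P_{\mathbf k}(x)$ for all $x>0$.*

**Proof:** Let $x$ be a positive definite $m\times m$ matrix and let $p<m$. The integral of $\exp(-\operatorname{tr}AxA^*)$ over all $p\times m$ matrices $A$ is proportional to $|x|^{-p\theta}$. Write $A=S^{1/2}H$ with $HH^*=I$. Then $dA\propto|S|^{(m-p+1)\theta-1}\,dS\,dH$, and the integral over $S$ is proportional to $|HxH^*|^{-m\theta}$. Fixing the constant at $x=I$, we obtain
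$$\int|(UxU^*)_{[p]}|^{-m\theta}\,dU=|x|^{-p\theta}. \tag{17}$$

We now average (2) successively over the unitary groups of the first $r_2,r_3,\dots,r_h$ coordinates. We have $\omega_1=r_2\theta$. By (17), the $i$-th step replaces $|x_{[r_i]}|^{-r_{i+1}\theta}$ by $|x_{[r_{i+1}]}|^{-r_i\theta}$. Since $r_i\theta+\omega_{i+1}=r_{i+2}\theta$, the next step has the same form. The last step cancels the factor $|x|^{r_{h-1}\theta}$. This proves (7).

In general, let $x^{(i)}$ be the Schur complement of $x_{[r_{i-1}]}$ in $x_{[r_i]}$, so that $D_{r_{i-1}+j}(x)=D_j(x^{(i)})$. Comparing exponents gives
$$P_{\mathbf k'}(x)=P_{\mathbf k}(x)\prod_iP_{\mathbf k'_i}(x^{(i)}),$$
where $\mathbf k_i'$ is the partition of $k_i$ induced by $\mathbf k'$. Conjugation by $\operatorname{diag}(U_1,\dots,U_h)$ fixes $P_{\mathbf k}(x)$ and maps $x^{(i)}$ to $U_ix^{(i)}U_i^*$. We apply (7) to each factor. ∎

**Proof of Proposition 1:** Regard (5) as a function $\Lambda(T,B)$, and fix $0<b\le I$. For $\alpha\le1$, the matrix $C_\alpha$ is positive definite and $\tau-\alpha\nu\ge\mu$. The law of $T$ is
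$$\Gamma_r(\tau)^{-1}|TT^*|^\tau e^{-\operatorname{tr}TT^*}\,\sigma(dT),\qquad\sigma(dT)\propto\prod_jT_{jj}^{-2(j-1)\theta-1}\,dT,$$
where $\sigma$ does not depend on $\tau$. Hence
$$E[\Lambda(T,b)^\alpha]=\left(\frac{\Gamma_r(\tau)|b|^\mu}{\Gamma_r(\mu)P(b)}\right)^\alpha\frac1{\Gamma_r(\tau)}\int|TT^*|^{\tau-\alpha\nu}e^{-\operatorname{tr}TC_\alpha T^*}\,\sigma(dT).$$
Write $C_\alpha=SS^*$ in Cholesky form and substitute $T'=TS$. We have $dT'=\prod_jS_{jj}^{2(r-j)\theta+1}\,dT$, so
$$\sigma(dT)=\prod_jD_j(C_\alpha)^{(2j-1-r)\theta}\,\sigma(dT')=P_{(1,\dots,1)}(C_\alpha)\,\sigma(dT').$$
It follows that
$$E[\Lambda(T,b)^\alpha]=c_\alpha(a)\,P_{(1,\dots,1)}(C_\alpha)\,P(b)^{-\alpha}.$$

Define $\Lambda_\lambda:=\Lambda(T,UbU^*)$, where $U$ is Haar distributed on $K_{\mathbf k}$ and independent of $T$. Conjugation by $K_{\mathbf k}$ preserves the array, so Lemma 1 gives (6).

The moment generating function of $\log\Lambda_\lambda$ is finite near zero and is a continuous function of $\lambda$ alone. Therefore the law of $\Lambda_\lambda$ depends only on $\lambda$ and is weakly continuous. Since $B$ is independent of $T$ and its law is invariant under $K_{\mathbf k}$, this is the conditional law of $\Lambda$ given $\lambda$. Finally, $C_1=b$ and $c_1(a)=1$, so $M_1(\lambda)=1$. ∎

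### B. Association of the eigenvalue array

A random vector is *associated* if any two bounded nondecreasing functions of it have nonnegative covariance. We use three known results.

1. If a probability density $p$ on $\mathbb R^m$ satisfies $p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y)$, then the corresponding vector is associated. This is the FKG inequality (see [12]).
2. Association is preserved by taking subvectors and weak limits (see [8]).
3. Let $a_1>\dots>a_r$, and let $U$ be Haar distributed. The ordered eigenvalues $z$ of $(U\operatorname{diag}(a)U^*)_{[r-1]}$ have a density proportional to
$$\prod_{i<j}(z_i-z_j)\prod_{i,j}|z_i-a_j|^{\theta-1} \tag{18}$$
on the box $\prod_i(a_{i+1},a_i)$. This is the Dixon–Anderson density (see [1] and Chapter 4 in [10]).

**Proof of Proposition 3:** Given $a$, the matrix $B$ is distributed as $U\operatorname{diag}(a)U^*$. We show by induction on $r$ that the vector of the ordered eigenvalues of all its leading submatrices is associated. The case $r=1$ is trivial. By result 2, we may assume that the $a_j$ are distinct.

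For $i\ne j$, the mixed second derivative of the logarithm of (18) is $(z_i-z_j)^{-2}>0$. By result 1, $z$ is associated.

Given $z$, the matrix $B_{[r-1]}$ is distributed as $V\operatorname{diag}(z)V^*$ with $V$ Haar distributed. Let $F$ and $G$ be bounded nondecreasing functions of the whole vector. The induction hypothesis gives $\operatorname{Cov}(F,G\mid z)\ge0$. If $z\le z'$, then $V\operatorname{diag}(z)V^*\le V\operatorname{diag}(z')V^*$ for each $V$. By Weyl's monotonicity theorem, $E[F\mid z]$ and $E[G\mid z]$ are therefore nondecreasing in $z$. Hence
$$\operatorname{Cov}(F,G)=E[\operatorname{Cov}(F,G\mid z)]+\operatorname{Cov}(E[F\mid z],E[G\mid z])\ge0 .$$
This completes the induction, and the subvector $\lambda$ is associated.

A continuous nondecreasing function $F$ on the compact set $\mathcal A(a)$ has a bounded measurable nondecreasing extension. It is given by $x\mapsto\max\{F(\lambda):\lambda\in\mathcal A(a),\ \lambda\le x\}$, with the value $\min F$ when this set is empty. Applying association to the extensions of the negatives of the two given functions proves the proposition. ∎

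**Proof of Proposition 4:** Let $\lambda$ and $\lambda'$ be the arrays for $\mathbf k$ and $\mathbf k'$. By (3), $\delta_R^{\mathbf k}=g\,\delta_R^{\mathbf k'}$ with $g=P_{\mathbf k'}(B)/P_{\mathbf k}(B)$. For fixed $\lambda$, the function $g$ is continuous and nonincreasing in $\lambda'$. Lemma 1 gives $E[g\mid\lambda]=1$. Since $B$ has a positive density on $\{0<b<I\}$, we have $\Pr(g\ne1)>0$.

For $\theta=1$, the normalized densities (18) telescope. Given $a$, the eigenvalues of all the proper leading submatrices are thus uniformly distributed on the interlacing polytope (see [2]). Given $\lambda$, the remaining eigenvalues are uniformly distributed on a set that is closed under coordinatewise maximum and minimum. By results 1 and 2, $\lambda'$ is associated given $\lambda$.

These are the properties used in the proof of Theorem 1. That proof now applies to the partition $\mathbf k'$, with $\bar g=1$ and with conditioning on $\lambda$ in place of $a$. ∎
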